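# A Short Proof for Universal Testing of Dynamic Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A growing network is usually observed only once, so a test of a proposed growth mechanism has to work from a single trajectory. Magner and Szpankowski introduced such a test, based on non-stationary sampling. Their main theorem asserts that it distinguishes well-separated models with polynomially small error. We show that the statement is false as printed, and we give a short, self-contained proof of the full conclusion under corrected hypotheses. The proof writes total variation distance as one minus an overlap and caps the attachment probabilities. What remains is a sum of small terms, one for each vertex, which a martingale variance bound controls.

## 1 Introduction

Mechanisms such as preferential attachment are often proposed to explain how a network grew. Checking such a proposal is an unusual statistical task, because the law of the next update changes at every step and each law is sampled once. Non-stationary sampling pools the updates in a window starting at time $t$ and compares their empirical law with the model's prediction for time $t$. The difficulty is to prove that the resulting distance is concentrated.

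**Related work.** Jeong, Néda and Barabási [3] used time windows to measure attachment rates empirically. Magner and Szpankowski [4] turned this idea into the test studied here, and theirs is the only earlier analysis of it that we know. They count the vertices with each pair $(p,q)$ of empirical and predicted probabilities, and treat each count by a coupling and the Azuma–Hoeffding inequality. They then recombine the counts in a double integral split into three regions. Updates with several edges require a further induction.

Martingale concentration for degree counts in preferential attachment goes back to Bollobás, Riordan, Spencer and Tusnády [1]. A vertex-by-vertex form of the argument appears in van der Hofstad [2, Chapter 8] and is adapted in [4]. Our Lemma 7 is a variance version of that argument. The plan of separating the means and then proving concentration also comes from [4], as does inequality (1).

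**Our contributions.** We apply the martingale to the whole distance, after capping the probabilities. This removes the $(p,q)$ counts, the integral and its cases, the coupling, the tail estimate for empirical probabilities, and the induction on the number of edges. We keep the same test and threshold. We allow any fixed bound on the number of edges per step, and any linear window width and number of probes. The error exponent is explicit and does not depend on the separation constant.

We do not prove the literal statement in [4], because it is false: its model class contains well-separated pairs on which *every* test errs with probability at least $1/4$. We make three corrections:

- the tail bound used in the original proof becomes a hypothesis, with a missing factor restored;
- the condition that vertices evolve according to their own states is made precise, and is imposed from birth;
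- the separation condition accounts for the number of probes.

Counterexamples show that none of the three can be omitted.

### 1.1 Organization of the paper

Sections 2 and 3 give the setting and the results, and Section 4 gives the counterexamples. The proof of the main theorem is in Appendix A and uses none of the examples.

## 2 Formal problem setting

The definitions in this section are those of [4]. Fix an integer $m\ge1$.

**Definition 1 (Bounded-degree model).** The graph $G_1$ consists of vertex $1$ with $m$ loops. At time $t\ge2$, vertex $t$ arrives and is joined to a multiset $U_t$ of earlier vertices, called the *update*. The size $\Gamma_t\in[m]$ of the update is independent of the past. Given $\Gamma_t$ and the past, its elements are drawn independently from a distribution $(\pi_{t,v})_{v<t}$ determined by $G_{t-1}$.

The conditional law of $U_t$ is therefore
$$
p_{t,\kappa}=w_{t,\kappa}\prod_{v\in\kappa}\pi_{t,v},
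$$
where $w_{t,\kappa}\le|\kappa|!$ is $\Pr[\Gamma_t=|\kappa|]$ times the number of orderings of $\kappa$. We set $g_t(x)=\mathbb E\,x^{\Gamma_t}$. This function is $m$-Lipschitz on $[0,1]$, and $g_t(1)=1$.

Given two models $M_0,M_1$, a superscript indicates whose rule is evaluated on the observed graph. A subscript on $\mathbb E$ or $\Pr$ indicates which model generates that graph.

**Definition 2 (Distortion).**
$$
d_n(M_0,M_1)=\sum_{t=2}^n\mathbb E_1\,d_{TV}(p^0_t,p^1_t).
$$

**Problem statement.** We know $M_0$ and observe one trajectory of $M_B$, where $B$ is a fair bit and $M_1$ is an unknown alternative. The task is to recover $B$.

## 3 Main results

We first describe the statistic. Fix a window width $C(n)=\Theta(n)$ and a number of probes $M(n)=\Theta(n)$. Suppose that the trajectory is observed up to time $N$, where $n\le N\le n+C(n)$. Thus windows may be cut off at time $n$ or allowed to run to their end.

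For $2\le t\le n$, let $I_t=[t,t+C(n))\cap[N]$. For multisets $\kappa$ of vertices in $[t-1]$, put
$$
X_{t,\kappa}=|\{h\in I_t:U_h=\kappa\}|,\qquad L_t=\sum_\kappa X_{t,\kappa},\qquad \hat\mu_{t,\kappa}=X_{t,\kappa}/L_t.
$$
If $L_t=0$, let $\hat\mu_t$ be any fixed distribution on updates. Set $T^b_t=d_{TV}(\hat\mu_t,p^b_t)$ and $T^b_1=0$. With independent uniform probes $r_1,\dots,r_{M(n)}\in[n]$, define
$$
S_b=\sum_{i=1}^{M(n)}T^b_{r_i},\qquad R_b=\mathbb E_bS_b.
$$
The number $R_b$ is the *non-stationary sampling radius* of $M_b$.

> **Algorithm** (Test-DynamicGraph [4]). Given a trajectory and a constant $D>0$, draw the probes and compute $S_0$. Output $1$ if $|S_0-R_0|>Dn/2$, and output $0$ otherwise.

The triangle inequality gives $T^0_t\ge d_{TV}(p^0_t,p^1_t)-T^1_t$. Averaging over the probes and the trajectory separates the two means of $S_0$:
$$
\mathbb E_1S_0-\mathbb E_0S_0\ \ge\ \frac{M(n)}{n}\,d_n(M_0,M_1)-R_0-R_1. \tag{1}
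$$

Concentration requires assumptions on the models. Let $\mathcal F_s$ denote the information available at time $s$, so that $\mathcal F_0$ is trivial and, under $M_b$, the update $U_s$ has law $p^b_s$ given $\mathcal F_{s-1}$. Each vertex $v$ carries an $\mathcal F_s$-measurable *state* $Y_{s,v}$, such as its degree, with $Y_{s,v}=0$ for $s<v$. The *record* of $v$ is
$$
H_{s,v}=\big(Y_{h,v},\ \mathbf 1[U_h=\{v\}]\big)_{1\le h\le s},
$$
where $U_1=\emptyset$.

**Definition 3 (Admissible pair).** The pair $(M_0,M_1)$ is *admissible* if there are states and constants $\Delta,A,a>0$ with the following properties.

- **Locality.** Under either model, $\pi^0_{s,v}$, $\pi^1_{s,v}$ and the conditional law of $H_{s,v}$ given $\mathcal F_{s-1}$ are functions of $(s,v,H_{s-1,v})$. At most $\Delta$ states change in each step.
- **Tail bound.** For $b\in\{0,1\}$, $j\in\{0,b\}$, $2\le t\le N$ and $q>0$,
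$$
\mathbb E_b\,|\{v<t:\pi^j_{t,v}\ge q\}|\le A\,t\,(qt)^{-1-a}. \tag{2}
$$

The exponent $\gamma<-2$ of [4] is $-2-a$. We use (2) only through its integral over $[q,\infty)$:
$$
\mathbb E_b\sum_{v<t}(\pi^j_{t,v}-q)_+\le \frac Aa\,(qt)^{-a}. \tag{3}
$$

**Example 1.** Take $\Gamma_t=m$ and
$$
\pi_{t,v}=\frac{\beta}{t-1}+(1-\beta)\frac{\deg_{t-1}(v)}{2m(t-1)},\qquad 0\le\beta\le1.
$$
Any two of these mixtures of uniform and preferential attachment form an admissible pair. Locality holds with degrees as states and $\Delta=m+1$.

For the tail bound, let $u_{t,v}=\deg_t(v)+2m$. In step $t>v$, the value $u=u_{t-1,v}$ grows by some $\xi\in[0,m]$ whose conditional mean is at most $u/(2(t-1))$. Since $(u+\xi)(u+\xi+m)\le(u+2\xi)(u+m)$, the mean of $u(u+m)$ grows by a factor of at most $t/(t-1)$. Hence $\mathbb E\,u_{t,v}^2=O(t/v)$, and Jensen's inequality gives $\sum_{v\le t}\mathbb E\,u_{t,v}^{3/2}=O(t)$. Every mixture has $\pi_{t,v}\le u_{t-1,v}/t$, so Markov's inequality yields (2) with $a=1/2$.

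We can now state the main theorem.

**Theorem 4 (Distinguishability).** *Let $(M_0,M_1)$ be admissible, let $C(n)$ and $M(n)$ be $\Theta(n)$, and suppose that*
$$
\frac{M(n)}n\,d_n(M_0,M_1)-R_0-R_1>Dn. \tag{4}
$$
*Then, under either model, the test errs with probability $O(n^{-\delta}/D)$, where $\delta=\min(a,1)/12$.*

The implied constant depends only on $m,\Delta,A,a$ and the constants in the two $\Theta(n)$ bounds. The proof also shows that one simulated trajectory suffices to estimate the radius.

**Theorem 5 (Estimability of the radius).** *If $(M_0,M_0)$ is admissible, then for every $c>0$,*
$$
\Pr\nolimits_0[\,|S_0-R_0|\ge cn\,]=O(n^{-\delta}/c).
$$

### 3.1 Relation to the printed statement

The main theorem of [4] is stated for two model classes. The first is defined by four conditions:

- (i) $\pi_{t,v}$ depends on the graph only through the state of $v$, and states are conditionally independent given the graph.
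- (ii) At most $\Delta$ states change per step.
- (iii) $\pi_{t,t-1}=\Theta(1/t)$.
- (iv) The increment $\pi_{t+1,v}-\pi_{t,v}$ is at most $c_2(1-\pi_{t,v})/t$ if $v$ is chosen at time $t$, and at most $c_1\pi_{t,v}/t$ otherwise. Here $c_1>0$ and $0<c_2<1$.

The second class replaces (iii) and (iv) by a tail bound, as Definition 3 does. We read the error term $\Theta(n^{-\delta})$ in [4] as an upper bound, which is all that is argued there. The three corrections are as follows.

*The tail bound.* In [4], inequality (2) is printed without the factor $t$. No model satisfies that version. At $q=1/(2t)$ it would make the left side of (3) $O(1/t)$, whereas that side is at least $1-(t-1)q>1/2$. So the second class is empty as printed.

The bound is claimed in [4] to follow from (iii) and (iv) for all four pairs $(j,b)$. Example 2 refutes this claim even with the factor restored, and refutes the theorem for the first class. We assume the three cases that the original proof uses. One of them is $(j,b)=(1,1)$; the definition of the second class lists $(1,0)$ in its place.

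*Locality.* The martingale difference lemma in [4] uses (i) to conclude that a step leaving a vertex's state unchanged does not affect that vertex's future. Definition 3 states this property for the records, and also imposes it at the birth of each vertex. Example 3 shows that the literal conditions (i)–(iv) do not suffice, even together with (2).

*The number of probes.* The separation condition in [4] is (4) without the factor $M(n)/n$. It implies (4) whenever $M(n)\ge n$. For smaller $M(n)$ the factor cannot be dropped, by Example 4.

## 4 Counterexamples

Take $m=1$, $C(n)=M(n)=n$ and $D=1/4$. The next two examples share a construction. Under both models, $U_3$ is uniform on $\{1,2\}$. For $t\ge4$ we specify two deterministic distributions $\nu^1_t,\nu^2_t$ and set
$$
\pi^0_t=\nu^1_t,\qquad \pi^1_t=\nu^{U_3}_t.
$$
The two trajectory laws agree on the event $\{U_3=1\}$, which has probability $1/2$. So every test errs with probability at least $1/4$. On the other hand,
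$$
d_n=\tfrac12\sum_{t=4}^n d_{TV}(\nu^1_t,\nu^2_t).
$$
To bound the radii, we condition on $U_3$ and write $i$ for the index in use and $T_t=d_{TV}(\hat\mu_t,\nu^i_t)$.

**Example 2 (The tail bound is needed).** Let $\rho_t=\max(1/20,\,t^{-1/2})$. Let $\nu^i_t$ give mass $1-\rho_t$ to the hub $i$, and mass $\rho_t/(t-3)$ to each of $3,\dots,t-1$.

Conditions (i) and (ii) hold with degrees as states: under $M_1$, a vertex in $\{1,2\}$ is the hub exactly when its degree has grown since time $2$. Locality also holds, since the record of $v$ shows whether $U_3=v$. Condition (iii) is clear. Among existing vertices, only the hub ever gains probability. It does so only for $t\ge4$, by $\rho_t-\rho_{t+1}\le\rho_t/(2t)$. As $\rho_t\le1/2$, condition (iv) holds with $c_1=c_2=1/2$.

We have $d_{TV}(\nu^1_t,\nu^2_t)=1-\rho_t$, and
$$
T_t\le1-\min(\hat\mu_{t,i},\,1-\rho_t)\le\rho_t+1-X_{t,i}/|I_t|.
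$$
The right side has mean at most $2\rho_t$. Hence $d_n-R_0-R_1\ge(\tfrac{19}{40}-\tfrac15)n-O(1)$, which exceeds $Dn$ for large $n$.

**Example 3 (Locality is needed).** Let $k=800$, and let $\nu^i_t$ be uniform on
$$
V_t=\{v\le t-2:\ v\equiv i \pmod k\}\cup\{t-1\}.
$$
From time $3$ on, give every existing vertex the state $U_3$. Then (i) and (ii) hold with $\Delta=3$. The size $|V_t|=t/k+O(1)$ is nondecreasing, so (iii) holds, and (iv) holds because no existing vertex gains probability. All probabilities are at most $2k/t$, which gives (2). Locality fails because each new vertex inherits $U_3$.

The two supports share only the vertex $t-1$, so $d_n=n/2-o(n)$. For the radii, put $\lambda=\sum_{h\in I_t}1/|V_h|$, which is at least $k(n-t+1)/(2n)$ for large $n$. Let $x_v=X_{t,v}/(\lambda|V_t|)$. Since $x$ is a nonnegative multiple of $\hat\mu_t$,
$$
\|\hat\mu_t-x\|_1=\big|1-\|x\|_1\big|\le\|x-\nu^i_t\|_1,
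$$
and so $T_t\le\|x-\nu^i_t\|_1$.

For $v\in V_t\setminus\{t-1\}$, the count $X_{t,v}$ is a sum of independent Bernoulli variables, with mean $\lambda$ and variance at most $\lambda$. The count of $t-1$ has mean at most $\lambda$, and all other counts vanish. Therefore $\mathbb E\,T_t\le\lambda^{-1/2}+2/|V_t|$. Summing over $t$ gives
$$
R_b\le n\sqrt{8/k}+o(n)=n/10+o(n).
$$
Again $d_n-R_0-R_1>Dn$ for large $n$.

**Example 4 (The factor $M(n)/n$ is needed).** In Example 3, let $M_1$ always use $\nu^2_t$. This pair is admissible with constant states, and $d_n=n-o(n)$. For $M(n)=n$ it satisfies (4), so Theorem 4 is not vacuous.

For $M(n)=\lfloor n/8\rfloor$, the quantities $S_0,R_0,R_1$ all lie in $[0,n/8]$. Then $d_n-R_0-R_1>Dn$ for large $n$, but the test never outputs $1$.

## A Proofs

We approximate $1-T^0_t$ by a sum of small terms, each determined by one vertex's record. Lemma 7 shows that such sums are concentrated. Lemma 8 lets us replace the denominator $L_t$ by its mean. Averaging over the probes then finishes the proof.

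### A.1 Proof of Theorems 4 and 5

Fix $b\in\{0,1\}$, and write $\mathbb E=\mathbb E_b$ and $\operatorname{dev}(Z)=\mathbb E|Z-\mathbb EZ|$. The functional $\operatorname{dev}$ is subadditive, and $\operatorname{dev}(Z)\le2\,\mathbb E|Z-c|$ for every constant $c$. Take $n$ large and set
$$
\theta=n^{-3/4},\qquad\eta=n^{-\delta}.
$$
If $\eta n\le h\le N$, then $\theta h\ge n^{1/6}$, so (3) gives
$$
\mathbb E\sum_{v<h}(\pi^j_{h,v}-\theta)_+=O(\eta^2)\qquad\text{for } j\in\{0,b\}. \tag{5}
$$

Our main task is the following estimate.

**Proposition 6 (Concentration at one probe).** *Uniformly for $\eta n\le t\le(1-\eta)n$, we have $\operatorname{dev}(T^0_t)=O(\eta)$.*

Fix such a $t$. We need two lemmas.

**Lemma 7 (Sums over vertices).** *If $F=\sum_{v<t}f_v(H_{N,v})$, where the $f_v$ are deterministic functions with values in $[0,\theta]$, then $\operatorname{dev}(F)=O(\eta^2)$.*

*Proof.* Let $Z_s=\mathbb E[F\mid\mathcal F_s]$. By locality and backward induction on $s$,
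$$
Z_s=\sum_{v<t}f_{s,v}(H_{s,v})
$$
for deterministic functions $f_{s,v}$ with values in $[0,\theta]$. We set them to $0$ on impossible records.

Let $Z'_s$ be the same sum with the last entry of each record replaced by $(Y_{s-1,v},0)$, as though nothing happened to $v$ in step $s$. Then $Z'_s$ is $\mathcal F_{s-1}$-measurable. At most $\Delta+1$ records were altered, so $|Z_s-Z'_s|\le(\Delta+1)\theta$. Martingale increments are orthogonal, and $Z_{s-1}$ is the best $\mathcal F_{s-1}$-measurable approximation to $Z_s$ in mean square. Hence
$$
\operatorname{Var}F=\sum_{s=1}^N\mathbb E(Z_s-Z_{s-1})^2\le\sum_{s=1}^N\mathbb E(Z_s-Z'_s)^2\le N(\Delta+1)^2\theta^2.
$$
Thus $\operatorname{dev}(F)=O(n^{-1/4})=O(\eta^2)$. ∎

**Lemma 8 (The denominator).** *We have $\operatorname{dev}(L_t)=O(\eta^2n)$ and $\mathbb EL_t=\Omega(\eta n)$.*

*Proof.* For $h\in I_t$, let $W_h=\sum_{v<t}\pi^b_{h,v}$. Given $\mathcal F_{h-1}$, step $h$ contributes to $L_t$ with probability $g^b_h(W_h)$. So $L_t-\sum_{h\in I_t}g^b_h(W_h)$ is a sum of $O(n)$ martingale differences bounded by $1$, and its mean absolute value is $O(\sqrt n)$.

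Lemma 7 applies to $\sum_{v<t}\min(\pi^b_{h,v},\theta)$. Together with (5), it gives $\operatorname{dev}(W_h)=O(\eta^2)$. Since $g^b_h$ is $m$-Lipschitz,
$$
\mathbb E\Big|L_t-\sum_{h\in I_t}g^b_h(\mathbb EW_h)\Big|=O(\sqrt n+\eta^2n)=O(\eta^2n).
$$
This proves the first claim.

For the second, choose a constant $K$ with $(A/a)K^{-a}\le1/(4m)$. If $h\in I_t$ and $h-t\le t/(4mK)$, then (3) with $q=K/t$ gives
$$
\mathbb E(1-W_h)=\mathbb E\sum_{t\le v<h}\pi^b_{h,v}\le(h-t)\frac Kt+\frac1{4m}\le\frac1{2m}.
$$
Each such step contributes $\mathbb E\,g^b_h(W_h)\ge1/2$ to $\mathbb EL_t$. The number of these steps is at least $\min\{C(n),\,n-t,\,t/(4mK)\}=\Omega(\eta n)$. ∎

*Proof of Proposition 6.* Let $\ell=\mathbb EL_t$. We start from the standard identity
$$
1-T^0_t=\sum_\kappa\min(\hat\mu_{t,\kappa},\,p^0_{t,\kappa})
$$
and make three changes to the sum, using that $\min$ is $1$-Lipschitz in each argument.

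1. Replace $\hat\mu_{t,\kappa}$ by $X_{t,\kappa}/\ell=(L_t/\ell)\,\hat\mu_{t,\kappa}$. This changes the sum by at most $|L_t-\ell|/\ell$.
2. Replace $p^0_{t,\kappa}$ by $\tilde p_\kappa=w^0_{t,\kappa}\prod_{v\in\kappa}\min(\pi^0_{t,v},\theta)\le p^0_{t,\kappa}$. With $e=\sum_{v<t}(\pi^0_{t,v}-\theta)_+$, the total mass removed is $1-g^0_t(1-e)\le me$.
3. Delete the terms with $|\kappa|\ge2$. At most $C(n)$ of them are nonzero, since a nonzero term requires $X_{t,\kappa}>0$. Each is at most $m!\,\theta^2$.

What remains is
$$
F=\sum_{v<t}\min\big(X_{t,\{v\}}/\ell,\ \tilde p_{\{v\}}\big).
$$
Its $v$th term lies in $[0,\theta]$ and is determined by the record of $v$, so Lemma 7 applies. Using also Lemma 8 and (5), we obtain
$$
\mathbb E\,|1-T^0_t-\mathbb EF|\le\frac{\operatorname{dev}(L_t)}{\ell}+m\,\mathbb Ee+m!\,C(n)\theta^2+\operatorname{dev}(F)=O(\eta).\qquad∎
$$

We now pass from one probe to the whole statistic.

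**Theorem 9 (Concentration of the statistic).** *Under either model of an admissible pair, $\operatorname{dev}(S_0)=O(n^{1-\delta})$.*

*Proof.* Given the trajectory, $S_0$ is a sum of $M(n)$ independent terms in $[0,1]$, and its conditional mean is $\frac{M(n)}n\sum_{t\le n}T^0_t$. Therefore
$$
\operatorname{dev}(S_0)\le\sqrt{M(n)}+\frac{M(n)}n\sum_{t=1}^n\operatorname{dev}(T^0_t).
$$
Proposition 6 bounds all but $O(\eta n)$ of the summands by $O(\eta)$. The others are at most $1$, so the total is $O(\eta n)$. ∎

By Markov's inequality, for every $c>0$ and $b\in\{0,1\}$,
$$
\Pr\nolimits_b[\,|S_0-\mathbb E_bS_0|\ge cn\,]=O(n^{-\delta}/c). \tag{6}
$$
Taking $M_1=M_0$ proves Theorem 5.

For Theorem 4, inequalities (1) and (4) give $\mathbb E_1S_0>R_0+Dn$, while $\mathbb E_0S_0=R_0$. Under either model, an error therefore requires $|S_0-\mathbb E_bS_0|>Dn/2$. Applying (6) with $c=D/2$ completes the proof. ∎
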